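\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\foc}{foc}
\DeclareMathOperator{\Rcov}{Rcov}
\DeclareMathOperator{\Rcorr}{Rcorr}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Id}{Id}

\title{Half the convexity radius is the sharp support threshold for the midpoint Riemannian correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

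\begin{abstract}
The Riemannian correlation of Abuqrais and Pigoli is evaluated at the midpoint of two Fr\'echet means, and one expects it to behave well when the data lie in a convex ball.
We determine how large this ball may be, as a fraction of the convexity radius, if a guarantee is to hold on all compact manifolds without a curvature bound.
Up to the fraction $1/2$, the means are unique and, for variances bounded away from zero, the sample correlation has uniform error $O(N^{-1/2})$.
For any fraction between $1/2$ and $1$ and any $\varepsilon>0$, both conclusions fail after a $C^1$-small conformal change of any given metric in dimension at least two, although the convexity radius is almost unchanged.
For one smooth distribution with a non-unique mean, the sample correlation almost surely comes within $\varepsilon$ of both $1$ and $-1$ infinitely often.
Among distributions with unique means and variances above a suitably small positive constant, the minimax risk is at least $1-\varepsilon$ at every sample size.
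\end{abstract}

{\small\noindent\textbf{Keywords:} Geometric statistics, Riemannian correlation, Fr\'echet mean, Convexity radius, Minimax lower bound.}

\section{Introduction}

Directions, rotations and planar shapes are commonly modelled as random points of a compact Riemannian manifold, and many summaries of such data are built on the mean of \cite{frechet}.
One of these is the Riemannian correlation of \cite{AP}.
It maps two random variables to the tangent space at a reference point and normalises the trace of their cross-covariance there.
When the two Fr\'echet means differ, the recommended reference point is their midpoint.
Abuqrais and Pigoli prove that the resulting estimator is strongly consistent, assuming in particular that the means are unique.
As a sufficient condition for uniqueness, their Section 2.2 quotes support in a geodesically convex ball.
They also ask how the correlation depends on the reference point, a choice which \cite{soto} have since avoided by using a different definition.

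The classical uniqueness theorems involve curvature as well as convexity.
Building on \cite{karcher} and \cite{kendall90}, \cite{afsari} proved that the mean is unique for distributions in a ball of radius
\begin{equation}\label{eq:afsari}
r<\tfrac12\min\{\inj(M),\pi/\sqrt{\Delta}\},
\end{equation}
where $\Delta>0$ bounds the sectional curvature from above.
On $\mathbb S^2$ and $SO(3)$ the right-hand side is the convexity radius, but in general it can be much smaller.
The closest earlier counterexample is the propeller of \cite{kendall92}.
It shows that uniqueness of geodesics in a domain does not provide the convex functions on which uniqueness proofs for means rest.
More recent work treats sharp support thresholds for smeariness on round spheres (\cite{pal}), the hemisphere threshold under an upper curvature bound (\cite{schotz}), and the density of distributions with unique or non-unique means (\cite{HL}).
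On the statistical side, \cite{HEH} showed that near a distribution with several means, no estimator of the mean is uniformly more accurate than a fixed multiple of the diameter of the mean set.
To our knowledge, the fraction of the convexity radius that suffices on all manifolds has not been determined, either for uniqueness of the mean or for estimation of the correlation.

In this work we show that in both problems this fraction is exactly $1/2$.
Sufficiency is a refinement of Karcher's convexity argument.
Our main contribution is the converse.
Above $1/2$, and arbitrarily close in $C^1$ to any given metric in dimension at least two, we construct a metric on which the midpoint correlation cannot be uniformly estimated.
If the lower bound on the variances is small enough, no estimator has an appreciably smaller worst-case error than the constant $0$, whatever the sample size.
This happens among distributions satisfying all the hypotheses of Proposition 4.6 of \cite{AP}, so that consistency result has no uniform version on general convex balls.
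The construction also shows that their quoted uniqueness criterion needs an additional hypothesis such as \eqref{eq:afsari}.
Their consistency theorems themselves are not contradicted.

The main tool prescribes curvature along a geodesic while keeping a lower bound on the convexity radius.
It uses logarithmic cut-offs, as in the local flexibility theorem of \cite{BH}, which goes back to Gromov.
That theorem concerns pointwise differential inequalities, whereas we need to control every geodesic of a given length.
The idea of shielding positive curvature by negative curvature appears in \cite{gulliver}.

Section 2 collects the background and defines the estimation problem.
Section 3 develops the changes of metric, and Section 4 proves the two sides of the threshold.
Section 5 specialises the results to $\mathbb S^2$ and $SO(3)$, and Section 6 discusses their limits.
Auxiliary proofs are given in the appendix.

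\section{Background on convexity and correlation on manifolds}

Throughout, $M$ is a compact connected manifold without boundary, of dimension $n\ge2$, and all metrics are smooth.
For Jacobi fields and the second variation we refer to \cite{lee}.

\subsection{Convexity radius and index form}

A set is strongly convex if any two of its points are joined by a unique minimising geodesic of $M$, and that geodesic stays in the set.
The convexity radius $\conv(g)$ is the largest number such that all open balls of smaller radius are strongly convex.
The focal radius $\foc(g)$ is the least $T>0$ for which $\ip{J(T)}{J'(T)}=0$ for some non-zero normal Jacobi field $J$ with $J(0)=0$ along a unit-speed geodesic.
It is infinite if there is no such $T$.
Let $\ell(g)$ be the length of the shortest non-trivial closed geodesic.
We use
\begin{equation}\label{eq:dibble}
\conv(g)=\min\{\foc(g),\ell(g)/4\},\qquad \inj(g)\ge2\conv(g).
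\end{equation}
The identity is Theorem 2.6 of \cite{dibble}, where the inequality, due to Berger, is also recalled.
By Lemma 2.3 of the same paper, the Hessian of $d^2(\cdot,x)$ is positive definite at distances less than $\conv(g)$ from $x$.
By continuity, it is positive semidefinite at distance $\conv(g)$.

Along a unit-speed geodesic $\gamma$, we write normal fields in a parallel orthonormal frame.
The Jacobi equation becomes $J''+RJ=0$, where the symmetric matrix $R(t)$ is the Jacobi operator.
The index form on an interval is
\[
I_R(W)=\int\big(\norm{W'}^2-\ip{RW}{W}\big)\,dt .
\]
If $p=\gamma(0)$ and $x=\gamma(L)$ with $0<L<\inj(g)$, then for $\xi\in T_pM$ with normal part $\xi^\perp$,
\begin{equation}\label{eq:hess}
\tfrac12\nabla^2d^2(\cdot,x)_p(\xi,\xi)=\ip{\xi}{\gamma'(0)}^2+L\min\{I_R(W):W(0)=\xi^\perp,\ W(L)=0\},
\end{equation}
and the minimiser is a Jacobi field.
Hessians thus depend on curvature, while the following quantities need only one derivative of the metric.

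\begin{lemma}\label{lem:C1}
Let $g_j\to g$ in $C^1$.
Every sequence of unit-speed $g_j$-geodesics on a compact interval has a subsequence converging in $C^1$ to a $g$-geodesic, with uniformly convergent parallel frames.
The distances converge uniformly, and so do the logarithm maps on $\{d_g\le D\}$ whenever $D<\min\{\inj(g),\liminf\inj(g_j)\}$.
Moreover, $\liminf\ell(g_j)\ge\ell(g)$.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:C1}.
\end{proof}

\subsection{The midpoint Riemannian correlation}

The Fr\'echet function of an $M$-valued random variable $X$ is $\F_X(q)=E[d^2(q,X)]$.
Its minimisers are the Fr\'echet means and its minimum is the total variance $\sigma_X^2$.
When the support is at distance less than $\inj(g)$ from $q$, we have $\nabla\F_X(q)=-2E[\log_qX]$.

Let $\widehat\F_N$ be the Fr\'echet function of $N$ independent observations.
The functions $d^2(q,\cdot)$ are bounded and Lipschitz in $q$.
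Hence $\widehat\F_N\to\F_X$ uniformly almost surely, and the bracketing inequality (\cite{vdV}, Example 19.7 and Corollary 19.35) gives
\begin{equation}\label{eq:chain}
E\sup_{q\in M}|\widehat\F_N(q)-\F_X(q)|\le C(g)N^{-1/2}
\end{equation}
for every distribution.

For random vectors in a Euclidean space, let $\corr$ denote the cosine of the angle in $L^2$ between their centred versions.
The Riemannian covariance and correlation at $q$ are
\begin{align*}
\Rcov_q(X,Y)&=E\ip{\log_qX-E\log_qX}{\log_qY-E\log_qY},\\
\Rcorr_q(X,Y)&=\corr(\log_qX,\log_qY).
\end{align*}

\begin{definition}
For $0<r<\conv(g)$ and $v>0$, let $\mathcal P_g(r,v)$ be the set of distributions $P$ of pairs $(X,Y)$ with the following properties.
Both marginals are absolutely continuous, with unique Fr\'echet means and total variances at least $v$, and some closed ball of radius $r$ contains both supports and both means.
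For such $P$, put $\theta(P)=\Rcorr_m(X,Y)$, where $m$ is the midpoint of the means.
\end{definition}

The estimator $\widehat\theta_N$ of \cite{AP} is the Riemannian correlation of the empirical distribution at the midpoint of the two sample means.
We allow any measurable choice of sample means, and set $\widehat\theta_N=0$ if the expression is undefined.
For $P\in\mathcal P_g(r,v)$ the midpoint lies in the ball, hence within $2r<\inj(g)$ of all the data.
Their Proposition 4.6 therefore gives $\widehat\theta_N\to\theta(P)$ almost surely.

\section{Prescribing curvature along a geodesic}

\subsection{Changes of metric that keep balls convex}

We first express the condition $\foc(g)>\rho$ in a form that is monotone in the curvature.

\begin{definition}
A bounded measurable function $R$ from $\RR$ to the symmetric matrices is \emph{$\rho$-stable} if there is $\kappa>0$ such that
$I_R(W)\ge\kappa\int\norm{W'}^2$
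for every interval of length at most $\rho$ and every $H^1$ field $W$ on it that vanishes at one of the two endpoints.
\end{definition}

Stability is preserved when $R$ is decreased.
Since $\norm{W}_\infty^2\le\rho\int\norm{W'}^2$, it is also preserved by perturbations of $L^1$ norm less than $\kappa/\rho$.

\begin{lemma}\label{lem:stable}
If $\foc(g)>\rho$, the Jacobi operator of every unit-speed geodesic is $\rho$-stable.
\end{lemma}
\begin{proof}
The proof is in Appendix \ref{app:stable}.
\end{proof}

Along a single short geodesic, this necessary condition is the only constraint.

\begin{proposition}\label{prop:implant}
Suppose that $\conv(g)>\rho$, and let $\gamma$ be a unit-speed geodesic with Jacobi operator $R$.
Let $Q$ be a smooth symmetric matrix function, compactly supported in $(t_0,t_1)$ with $t_1-t_0<2\rho$, such that $R+Q$ is $\rho$-stable.
Let $U$ be an open set containing $\gamma(\supp Q)$.
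Then there are smooth functions $f$, supported in $U$ and arbitrarily small in $C^1$, such that $\conv(e^{2f}g)>\rho$ and $\gamma|_{[t_0-\rho,t_1+\rho]}$ is a unit-speed geodesic of $e^{2f}g$ with Jacobi operator $R+Q$.
If $Q\le0$, we can take $f\ge0$.
\end{proposition}

\begin{proof}
Assume first that $Q\ge0$ everywhere or $Q\le0$ everywhere.
Put $Q^+=Q$ in the first case and $Q^+=0$ in the second, so that $R+Q^+$ is $\rho$-stable.

The segment $\gamma|_{[t_0-\rho,t_1+\rho]}$ is embedded, because a geodesic loop has length at least $2\inj(g)>4\rho$.
Take Fermi coordinates $(t,z)$ around it.
Let $\chi\colon\RR\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$.
For large $j$, define
\[
\chi_j(s)=\chi(-j^{-1}\ln s),\qquad f_j(t,z)=-\tfrac12\chi_j(\norm z)\ip{Q(t)z}{z},\qquad g_j=e^{2f_j}g .
\]
Here $\chi_j=1$ near $0$, $\chi_j(s)=0$ for $s\ge e^{-j}$, and $|s\chi_j'|+|s^2\chi_j''|\le C/j$.
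So $f_j$ is supported in $U$, tends to $0$ in $C^1$, and satisfies $\nabla^2f_j=-\chi_j\ip{Q\,dz}{dz}+o(1)$ uniformly.

For $g$-orthonormal vectors $\xi,\xi'$, the sectional curvatures are related by
\[
e^{2f_j}K_j(\xi,\xi')=K(\xi,\xi')-\nabla^2f_j(\xi,\xi)-\nabla^2f_j(\xi',\xi')+O(\norm{df_j}^2).
\]
Consequently, uniformly in the tube,
\begin{equation}\label{eq:curv}
K_j(\xi,\xi')=K(\xi,\xi')+\chi_j\ip{Q\,dz(\xi)}{dz(\xi)}+\chi_j\ip{Q\,dz(\xi')}{dz(\xi')}+o(1).
\end{equation}
On the segment, $f_j$ and $df_j$ vanish.
It therefore remains a unit-speed geodesic with the same parallel frame, and its Jacobi operator is exactly $R+Q$.

By Lemma \ref{lem:C1}, $\ell(g_j)>4\rho$ for large $j$.
In view of \eqref{eq:dibble}, it remains to prove $\foc(g_j)>\rho$.
If this fails along a subsequence, there are unit-speed $g_j$-geodesics $\sigma_j\colon[0,\rho]\to M$, with Jacobi operators $R_j$, and non-zero normal Jacobi fields $J_j$ on intervals $[0,T_j]\subset[0,\rho]$ such that
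\begin{equation}\label{eq:null}
J_j(0)=0,\qquad I_{R_j}(J_j)=\ip{J_j(T_j)}{J_j'(T_j)}=0 .
\end{equation}
We may assume that $\sigma_j$ converges, with its frame, to a $g$-geodesic $\sigma$.

Suppose that $\sigma$ meets $\gamma([t_0,t_1])$ at only finitely many times.
At all other times $R_j$ converges to the Jacobi operator of $\sigma$.
The $R_j$ are uniformly bounded by \eqref{eq:curv}, so the convergence holds in $L^1$.
Lemma \ref{lem:stable} then contradicts \eqref{eq:null}.

Otherwise, $\sigma$ is tangent to $\gamma$ at an accumulation point of these times.
It is then a piece of $\gamma|_{[t_0-\rho,t_1+\rho]}$, possibly reversed, and $dz(\sigma_j')\to0$ uniformly.
After matching parameters and frames, \eqref{eq:curv} gives $R_j\le R+Q^++o(1)\Id$ uniformly.
This also contradicts \eqref{eq:null}.

For general $Q$, choose a smooth $\zeta\ge0$, supported in a small neighbourhood of $\supp Q$, with $Q+\zeta\Id\ge0$.
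Apply the result first to $-\zeta\Id$, and then to $Q+\zeta\Id$ in the new metric.
The stability hypothesis holds at the second step.
Indeed, an interval of length at most $\rho$ either lies in $[t_0-\rho,t_1+\rho]$, where the resulting operator is $R+Q$, or misses $[t_0,t_1]$, in which case Lemma \ref{lem:stable} applies.
\end{proof}

\subsection{Effect on the squared distance and on the logarithm}

The first application lowers the Hessian of a squared distance.

\begin{lemma}\label{lem:lens}
Suppose that $\conv(g)>\rho$ and $0<b<L<2\rho$.
Let $\gamma$ be a unit-speed geodesic, $p=\gamma(0)$ and $x=\gamma(L)$.
Let $k>0$ satisfy $k\min\{b,\rho\}<\pi/2$, and let $H>k\cot(kb)$.
Let $U$ be an open set containing $\gamma([-\delta,L])\setminus\{p\}$ for some $\delta>0$.
Then there are arbitrarily $C^1$-small conformal changes of $g$, supported in $U$, after which the convexity radius exceeds $\rho$, $\gamma|_{[0,L]}$ is still a unit-speed geodesic, and
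\[
\tfrac12\nabla^2d^2(\cdot,x)_p(\xi,\xi)\le\ip{\xi}{\gamma'(0)}^2+LH\norm{\xi^\perp}^2\qquad(\xi\in T_pM).
\]
\end{lemma}

\begin{proof}
Decrease $\delta$ so that $b+\delta<L$ and $L+\delta<2\rho$.
Let $D=(-\delta/2,0)\cup(b,b+\delta/2)$.
For $A\ge0$, let $R_A$ equal $k^2\Id$ on $[0,b]$, $-A\Id$ on $D$, and $R$ elsewhere.
We claim that $R_A$ is $\rho$-stable for some $A$.

If not, there are intervals $T_j$ of length at most $\rho$ and fields $W_j$ on $T_j$, vanishing at an endpoint, with $\int\norm{W_j'}^2=1$ and $I_{R_{A_j}}(W_j)\le1/j$, where $A_j\to\infty$.
As $R$ is stable, $T_j$ meets $[-\delta,L]$ for large $j$.
Extend $W_j$ by constants and pass to a subsequence, so that $T_j\to T$ and $W_j\to W$ uniformly.
Then $W$ vanishes at an endpoint of $T$ and $\int_T\norm{W'}^2\le1$.
We have
\[
1+A_j\int_{T_j\cap D}\norm{W_j}^2\le\frac1j+\int_{T_j}\ip{R_0W_j}{W_j}.
\]
Hence $\int_T\ip{R_0W}{W}\ge1$ and $W=0$ on $T\cap D$.
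In particular, $W\neq0$ and $I_{R_0}(W)\le0$.

However, $W$ vanishes at an endpoint of each component of $T\setminus D$.
On each component, either $R_0=R$, or $R_0=k^2\Id$ and the length is at most $\min\{b,\rho\}<\pi/(2k)$.
Lemma \ref{lem:stable} and Wirtinger's inequality give $I_{R_0}(W)>0$.
This contradiction proves the claim.

Our assumptions imply $kb<\pi$.
The field equal to $\xi^\perp\sin(k(b-t))/\sin(kb)$ on $[0,b]$ and to zero on $[b,L]$ has index $k\cot(kb)\norm{\xi^\perp}^2$ for $R_A$.
Approximate $R_A-R$ in $L^1$ by a smooth $Q$ compactly supported in $(-\delta,L)\setminus\{0\}$.
If the approximation is close enough, $R+Q$ is $\rho$-stable and this field has index at most $H\norm{\xi^\perp}^2$ for $R+Q$.
Now apply Proposition \ref{prop:implant} and \eqref{eq:hess}.
\end{proof}

Thus $H$ can be negative as soon as $L>\rho$.
It can also be arbitrarily close to zero however small $L$ is, whereas its Euclidean value is $1/L$.
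The second application makes a logarithm map almost insensitive to transverse displacements.

\begin{lemma}\label{lem:contract}
Suppose that $\conv(g)>\rho>2l>0$.
Let $\gamma$ be a unit-speed geodesic, $y=\gamma(0)$ and $m=\gamma(l)$.
Let $U$ be an open set meeting $\gamma((0,l))$, and let $\eta>0$.
Then there are arbitrarily $C^1$-small $f\ge0$, supported in $U$, such that for $e^{2f}g$ the convexity radius exceeds $\rho$, $\gamma|_{[0,2l]}$ is a unit-speed geodesic, and
\[
\norm{d(\log_m)_y\,\xi-\ip{\xi}{\gamma'(0)}\gamma'(l)}\le\eta\norm\xi\qquad(\xi\in T_yM).
\]
\end{lemma}

\begin{proof}
We have $d(\log_m)_y\,\xi=-lJ'(l)$, where $J$ is the Jacobi field with $J(0)=\xi$ and $J(l)=0$.
The tangential part is $\ip{\xi}{\gamma'(0)}\gamma'(l)$, so it suffices to treat normal $\xi$.

Choose an interval $[s_0,s_1]\subset(0,l)$ that $\gamma$ maps into $U$, and a smooth $\zeta\ge0$ which is positive exactly on $(s_0,s_1)$.
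Let $J_A$ solve the same boundary problem for the stable operator $R-A\zeta\Id$.
It minimises the index form.
Comparison with a fixed field vanishing on $[s_0,l]$ gives
\[
\kappa\int_0^l\norm{J_A'}^2+A\int_0^l\zeta\norm{J_A}^2\le C,
\]
with $\kappa$ and $C$ independent of $A$.
The $J_A$ are therefore equicontinuous, and $J_A(s_1)\to0$ as $A\to\infty$.
On $[s_1,l]$ they solve the original Jacobi equation, which has no conjugate points there, so $J_A'(l)\to0$.
Apply this to a basis of normal vectors, and use Proposition \ref{prop:implant} with $Q=-A\zeta\Id$, $(t_0,t_1)=(0,2l)$ and $A$ large.
\end{proof}

\section{The support threshold}

We begin with the range in which the estimator behaves well on every manifold.

\begin{proposition}\label{prop:upper}
Let $0<r\le\conv(g)/2$.
Every distribution supported in a closed ball of radius $r$ has a unique Fr\'echet mean.
It lies in the ball and is the only critical point of the Fr\'echet function there.
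For every $v>0$ there is $C=C(g,r,v)$ such that
\[
E_P|\widehat\theta_N-\theta(P)|\le CN^{-1/2}\qquad\text{for all }P\in\mathcal P_g(r,v)\text{ and }N\ge1 .
\]
\end{proposition}
\begin{proof}
The proof is in Appendix \ref{app:upper}.
\end{proof}

The main theorem shows that the constant $1/2$ cannot be increased.

\begin{theorem}\label{thm:main}
Let $(M,g_0)$ be a compact connected Riemannian manifold of dimension $n\ge2$, let $1/2<c<1$, and let $0<\varepsilon<1$.
There is a metric $g$, conformal to $g_0$, with
\[
\norm{g-g_0}_{C^1}<\varepsilon,\qquad|\conv(g)-\conv(g_0)|<\varepsilon,
\]
and a pair $(X,Y)$ with a smooth joint density, such that the following hold for $g$.
\begin{enumerate}
\item[(a)] An open ball of radius $c\conv(g)$ contains the supports and all the Fr\'echet means of $X$ and $Y$.
\item[(b)] $Y$ has a unique mean $y$. There are distinct means $\mu_+,\mu_-$ of $X$ whose midpoints $m_+,m_-$ with $y$ satisfy $d(m_+,m_-)<\varepsilon$ and
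\[
\Rcorr_{m_+}(X,Y)>1-\varepsilon,\qquad\Rcorr_{m_-}(X,Y)<-1+\varepsilon .
\]
\item[(c)] Almost surely, $\limsup_N\widehat\theta_N>1-\varepsilon$ and $\liminf_N\widehat\theta_N<-1+\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: turning a mean into a saddle point.}
Put $L=\conv(g_0)$.
Choose $\rho<b<L$ with $L-\rho<\varepsilon$ and $L<2c\rho$.
Choose $k$ with $\pi/(2b)<k<\pi/(2\rho)$, and define $\beta>0$ by $k\cot(kb)=-3\beta$.

Fix $p\in M$ and a unit vector $u_0\in T_pM$.
Let $e_1,\dots,e_n$ be the unit vertices of a regular simplex centred at the origin of $u_0^\perp$.
For $a>0$, $0<\phi<\pi/4$ and $1\le i\le n$, put
\[
u_i=-u_0\cos\phi+e_i\sin\phi,\qquad w_0=\frac{a\cos\phi}{L+a\cos\phi},\qquad w_i=\frac{1-w_0}{n}.
\]
Let $L_0=L$ and $L_i=a$ for $i\ge1$.
For $0\le i\le n$, let $\gamma_i$ be the $g_0$-geodesic from $p$ with initial velocity $u_i$, and let $x_i=\gamma_i(L_i)$.
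The vectors $L_iu_i$ are affinely independent and $\sum_iw_iL_iu_i=0$.
In particular, $p$ is a critical point of $F^\circ=\sum_iw_id_{g_0}^2(\cdot,x_i)$.

As $a\to0$, $F^\circ$ tends to $d_{g_0}^2(\cdot,p)$ uniformly on $M$ and in $C^2$ near $p$, uniformly in $\phi$.
We can therefore fix $a$ so small that $p$ is the unique minimiser of $F^\circ$ for every $\phi$, and
\begin{equation}\label{eq:a}
L+6a<2c\rho .
\end{equation}
This implies $6a<\rho$.
From now on, $\phi$ is small enough that $\sin^2\phi+a\beta<2a\beta\cos\phi$.

The segments $\gamma_i([-a,L_i])$ meet only at $p$.
Apply Lemma \ref{lem:lens} to each in turn, taking $U$ to be the complement of the others.
For $i=0$ use the parameters $b,k$ and $H=-2\beta$.
For $i\ge1$ use $b'=a/2$, $H=\beta$, and $k'<\pi/a$ so close to $\pi/a$ that $k'\cot(k'b')<\beta$.

We obtain conformal metrics $g_j\to g_0$ in $C^1$ with $\conv(g_j)>\rho$.
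Since $\inj(g_j)>2\rho>L$, we still have $\log_px_i=L_iu_i$.
For a unit vector $\xi\perp u_0$,
\begin{equation}\label{eq:saddle}
\frac12\sum_iw_i\nabla^2d_{g_j}^2(\cdot,x_i)_p(\xi,\xi)\le(1-w_0)\big(\sin^2\phi+a\beta-2a\beta\cos\phi\big)<0 .
\end{equation}

\emph{Step 2: a smooth distribution with several means.}
For each $j$, let $P_i$ be the image under $\exp_p^{g_j}$ of a smooth radial probability density centred at $L_iu_i$.
Define
\[
F_i(q)=\int d_{g_j}^2(q,x)\,dP_i(x),\qquad F=\sum_{i=0}^nw_iF_i,\qquad\Psi=(F_i-F_0)_{i=1}^n .
\]
We take the supports disjoint, within $1/j$ of the $x_i$, and so small that $\nabla^2F_p$ has a negative direction, as \eqref{eq:saddle} allows.
Since $\nabla F_i(p)=-2L_iu_i$, we have $dF_p=0$, and $d\Psi_p$ is invertible.
For small $s\in\RR^n$, the distribution
\[
P^s=\sum_{i=0}^nw_iP_i+\sum_{i=1}^ns_i(P_i-P_0)
\]
has Fr\'echet function $F+\ip s\Psi$.

Let $\Psi^\circ$ be the analogue of $\Psi$ for $g_0$ and the point masses at the $x_i$.
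By Lemma \ref{lem:C1}, $(F,\Psi)\to(F^\circ,\Psi^\circ)$ as $j\to\infty$, uniformly on $M$ and in $C^1$ near $p$.
Hence there are arbitrarily small neighbourhoods $V$ of $p$ on which $\Psi$ is injective for all large $j$.
Given $V$, take $\alpha>0$ so small that, for $\norm s\le\alpha$ and large $j$, all weights of $P^s$ are positive and all its means lie in $V$.
This is possible because $p$ is the unique minimiser of $F^\circ$.

Consider
\[
\Theta_j(s)=\min_{q\in M}\big\{F(q)-F(p)+\ip{s}{\Psi(q)-\Psi(p)}\big\},\qquad\norm s\le\alpha .
\]
These continuous functions converge uniformly to the corresponding function $\Theta^\circ$.
We have $\Theta^\circ(0)=0$.
For $s\ne0$ we have $\Theta^\circ(s)<0$, since $p$ is not critical for $F^\circ+\ip s{\Psi^\circ}$.
So for large $j$, $\Theta_j$ attains its maximum at an interior point $s^*$.

Suppose that $P^{s^*}$ had a unique mean $\mu$.
The minimisers for $s$ would then tend to $\mu$ as $s\to s^*$, so $\Theta_j$ would be differentiable at $s^*$ with gradient $\Psi(\mu)-\Psi(p)$.
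This gradient vanishes, and injectivity on $V$ gives $\mu=p$.
Criticality of $p$ then forces $s^*=0$.
But $p$ does not minimise $F$, because $\nabla^2F_p$ has a negative direction.
Thus the compact mean set $S\subset V$ of $P^{s^*}$ has at least two points.

Let $X\sim P^{s^*}$.
Choose $\mu_+,\mu_-\in S$ to maximise $\norm h$, where $h=\Psi(\mu_-)-\Psi(\mu_+)$.
They are distinct.
Expanding $\norm{\Psi(q)-\Psi(\mu_\mp)}^2\le\norm h^2$ gives
\begin{equation}\label{eq:exposed}
\pm\ip{h}{\Psi(q)-\Psi(\mu_\pm)}\ge\tfrac12\norm{\Psi(q)-\Psi(\mu_\pm)}^2>0\qquad(q\in S\setminus\{\mu_\pm\}).
\end{equation}

\emph{Step 3: the two midpoints.}
We now let $\phi\to0$.
For each $\phi$ we choose $V$, $\alpha$ and then $j$ so that $V$ shrinks to $p$, $\alpha\to0$, $j\to\infty$, and the metric $g'=g_j$ tends to $g_0$ in $C^1$.

Choose $y$ within $\phi$ of $\gamma_0(-4a)$ so that the minimising $g'$-geodesics from $y$ to $\mu_+$ and $\mu_-$ have distinct initial unit vectors $\omega_+$ and $\omega_-$.
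This only requires $y$ to avoid a geodesic segment through $\mu_+$ and $\mu_-$.
Let $m_\pm$ be the midpoints of these two geodesics, and $\tau_\pm$ their unit tangents at $m_\pm$.
Let $Z$ be the indicator of $\{X\in\supp P_0\}$.

In the limit, all the points involved lie on $\gamma_0([-4a,L])$, whose length is less than $2\rho$.
Lemma \ref{lem:C1} gives
\[
m_\pm\to\gamma_0(-2a),\qquad\log_{m_\pm}X-\big(a+(L+a)Z\big)\tau_\pm\to0\quad\text{uniformly},
\]
and $EZ\to a/(L+a)\in(0,1)$.
We can therefore fix $\phi$ so that $\norm{g'-g_0}_{C^1}<\varepsilon$, $d(m_+,m_-)<\varepsilon$, and the following hold.
\begin{enumerate}
\item[(i)] $\corr(\log_{m_\pm}X,Z\tau_\pm)>1-\varepsilon$.
\item[(ii)] The minimising geodesics from $S\cup\{m_+,m_-\}$ to $\supp X$ miss the closure of the $g_0$-ball $B$ with centre $\gamma_0(-4a)$ and radius $a$, and $y\in B$.
\item[(iii)] $\supp X\cup S\cup\{y\}$ lies in the open ball with centre $\gamma_0(L/2-2a)$ and radius $L/2+3a$.
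\end{enumerate}

\emph{Step 4: the variable $Y$.}
The geodesics from $y$ to $\mu_+$ and to $\mu_-$ meet only at $y$.
Apply Lemma \ref{lem:contract} to each in turn, taking for $U$ the ball $B$ with the other geodesic removed.
Call the resulting metric $g$.
For any given $\eta$, we make the changes so small that (iii) and the two bounds by $\varepsilon$ preceding (i) persist.

No distance has decreased, and the metric is unchanged near the geodesics in (ii).
So the mean set of $X$ is still $S$, and $\Psi|_S$ and $\log_{m_\pm}X$ are unchanged.
The points $m_\pm$ are still the midpoints.

Put $\omega=\omega_+-\omega_-$ and $\lambda=1-\ip{\omega_+}{\omega_-}>0$, so that $\ip\omega{\omega_\pm}=\pm\lambda$.
The vectors $\xi_\pm=d(\log_{m_\pm})_y\,\omega$ lie within $2\eta$ of $\pm\lambda\tau_\pm$.
By (i), we can fix $\eta$ so small that $\xi_\pm\ne0$ and
\begin{equation}\label{eq:flip}
\pm\corr(\log_{m_\pm}X,Z\xi_\pm)>1-\varepsilon .
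\end{equation}
Let $\Xi$ be a centred random vector in $T_yM$, independent of $X$, with a smooth compactly supported density.
For small $t>0$, define
\[
Y=\exp_y\big(t(Z-EZ)\omega+t^2\Xi\big).
\]
The pair $(X,Y)$ has a smooth density, since the $P_i$ have disjoint compact supports.
As $E\log_yY=0$, Proposition \ref{prop:upper} shows that $y$ is the unique mean of $Y$.
Moreover,
\[
\log_{m_\pm}Y=\log_{m_\pm}y+t(Z-EZ)\xi_\pm+O(t^2).
\]
So (b) follows from \eqref{eq:flip} for small $t$.

Part (a) follows from (iii), \eqref{eq:a} and $\conv(g)>\rho$.
The segment from $p$ to $x_0$ misses the closure of $B$, so $d^2(\cdot,x_0)$ still has a negative Hessian direction at $p$.
Hence $\rho<\conv(g)\le L$, which proves the assertion about the convexity radius.

\emph{Step 5: oscillation of the estimator.}
We now compute $\Psi$ with $g$; inequality \eqref{eq:exposed} remains valid.
Let $O$ be an open neighbourhood of $\mu_+$, and let $E_N$ be the event that all sample means of $X_1,\dots,X_N$ lie in $O$.
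By \eqref{eq:exposed}, the function $G=\ip h{\Psi-\Psi(\mu_+)}$ exceeds some $c_1>0$ on an open neighbourhood $O'$ of $S\setminus O$.
Outside $O\cup O'$, $\F_X-\sigma_X^2$ is bounded below by a positive constant.

For $K>0$, put $s_N=s^*+KN^{-1/2}h$.
Up to an additive constant, the Fr\'echet function of $P^{s_N}$ is $\F_X+KN^{-1/2}G$.
For large $N$, its values outside $O$ exceed its value at $\mu_+$ by at least $c_1KN^{-1/2}$.
By \eqref{eq:chain} and Markov's inequality, we can fix $K$ so that $E_N$ has probability at least $1/2$ under sampling from $P^{s_N}$, for all large $N$.

The density $dP^{s_N}/dP^{s^*}$ equals $1+O(N^{-1/2})$ uniformly and has mean one.
The likelihood ratio of the whole sample therefore has second moment $(1+O(1/N))^N\le C$.
By the Cauchy--Schwarz inequality, $E_N$ has probability at least $1/(4C)$ under $P^{s^*}$.
Thus $E_N$ occurs infinitely often with positive probability, and by the Hewitt--Savage law with probability one.

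Using a countable base of neighbourhoods, we conclude that almost surely the sample means of $X$ tend to $\mu_+$ along a subsequence.
The sample means of $Y$ tend to $y$, so the sample midpoints tend to $m_+$ along that subsequence.
By the uniform law of large numbers, the sample correlation at $q$ converges to the continuous function $\Rcorr_q(X,Y)$ uniformly near $m_+$.
Hence $\limsup\widehat\theta_N\ge\Rcorr_{m_+}(X,Y)$.
The same argument with $\mu_-$ and $-h$ completes the proof of (c).
\end{proof}

Assuming that the means are unique restores pointwise consistency, but gives no uniform guarantee.
The two-point argument below is adapted from \cite{HEH}.

\begin{corollary}\label{cor:minimax}
For the metric $g$ of Theorem \ref{thm:main} and $r=c\conv(g)$, there is $v>0$ such that, for every $N\ge1$,
\[
1-\varepsilon\le\inf_{T_N}\ \sup_{P\in\mathcal P_g(r,v)}E_P|T_N-\theta(P)|\le1 ,
\]
where the infimum is over all estimators based on $N$ independent pairs.
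\end{corollary}

\begin{proof}
The estimator $T_N=0$ gives the upper bound.
Let $\Pi$ be the distribution of the pair in Theorem \ref{thm:main}, let $\Pi_Y$ be its second marginal, and put $v=\frac12\min\{\sigma_X^2,\sigma_Y^2\}$.
Let $\Lambda_\pm$ be the image under $\exp_{\mu_\pm}$ of a centred smooth density with small support.
By Proposition \ref{prop:upper}, its unique mean is $\mu_\pm$.
For $0<\delta<1/2$, set
\[
\Pi_\pm=(1-\delta)\Pi+\delta\,\Lambda_\pm\otimes\Pi_Y .
\]
The first marginal has the unique mean $\mu_\pm$, since this point minimises both terms of its Fr\'echet function, the second uniquely.
So $\Pi_\pm\in\mathcal P_g(r,v)$, with midpoint $m_\pm$.
Since $\Pi_\pm^{\otimes N}\ge(1-\delta)^N\Pi^{\otimes N}$, every estimator satisfies
\[
E_{\Pi_+}|T_N-\theta(\Pi_+)|+E_{\Pi_-}|T_N-\theta(\Pi_-)|\ge(1-\delta)^N|\theta(\Pi_+)-\theta(\Pi_-)|.
\]
As $\delta\to0$, the right-hand side tends to $\Rcorr_{m_+}(X,Y)-\Rcorr_{m_-}(X,Y)>2(1-\varepsilon)$.
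\end{proof}

\section{The examples of $\mathbb S^2$ and $SO(3)$}

With the metrics used in the simulations of \cite{AP}, both $\mathbb S^2$ and $SO(3)$ have convexity radius $\pi/2$, and \eqref{eq:afsari} gives unique means in all balls of smaller radius.
Theorem \ref{thm:main} gives arbitrarily $C^1$-close metrics whose convexity radius exceeds $\pi/2-\varepsilon$, but on which uniqueness and uniform estimation already fail in a ball of radius $\pi/4+\varepsilon$.

These examples also show that $C^1$ cannot be replaced by $C^2$ in the theorem.
If $g_j$ tends to either standard metric in $C^2$, the maximal sectional curvatures $\Delta_j$ converge.
Klingenberg's bound $\inj(g_j)\ge\min\{\pi/\sqrt{\Delta_j},\ell(g_j)/2\}$ and Lemma \ref{lem:C1} then show that the radius in \eqref{eq:afsari} has lower limit at least $\pi/2$.

\section{Conclusions and future directions}

Without a curvature bound, one half is the largest fraction of the convexity radius that guarantees unique Fr\'echet means.
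For variances bounded away from zero, it is also the largest fraction that guarantees uniformly consistent estimation of the midpoint Riemannian correlation.
Theorem \ref{thm:main} bears on the choice of reference point as well: two nearby midpoints, equally justified by the distribution, can give almost perfect correlations of opposite signs.

These are worst-case statements over metrics.
Our construction uses large curvature in thin tubes, the means of $X$ are close together, and the constant $v$ is small and depends on $g_0$, $c$ and $\varepsilon$.
We have not determined the threshold when the means must be separated by a fixed fraction of the convexity radius, nor the worst-case risk when $X$ and $Y$ are required to share their mean.

\appendix
\section{Additional proofs}

\subsection{Proof of Lemma \ref{lem:C1}}\label{app:C1}
\begin{proof}
The Christoffel symbols converge uniformly.
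By the Arzel\`a--Ascoli theorem, geodesics, their velocities and their parallel frames have uniformly convergent subsequences, and the limits solve the equations of $g$.
The distances converge uniformly because the metrics do.
Limits of minimising geodesics are therefore minimising.
Their uniqueness on the compact set $\{d_g\le D\}$ gives uniform convergence of the logarithms.

Finally, consider closed unit-speed $g_j$-geodesics of bounded lengths, converging in $C^1$ on compact intervals.
In a suitable chart, one coordinate increases strictly along them on a fixed time interval, so the lengths stay away from zero.
The limit is a non-trivial closed $g$-geodesic, and every limit point of the lengths is a period of it.
\end{proof}

\subsection{Proof of Lemma \ref{lem:stable}}\label{app:stable}
\begin{proof}
By reversing and shifting geodesics, it suffices to consider $W$ on $[0,T]$ with $T\le\rho$ and $W(0)=0$.
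Every non-zero normal Jacobi field with $J(0)=0$ has $\ip J{J'}>0$ on $(0,\rho]$, so there are no conjugate points.
Let $J$ have the same boundary values as $W$.
The index lemma gives $I_R(W)\ge\ip{J(T)}{J'(T)}$, with equality only for $W=J$.
Hence $I_R(W)>0$ for $W\ne0$.

If no constant $\kappa$ worked for all geodesics, there would be geodesics and fields $W_j$ on $[0,T_j]$ with $\int\norm{W_j'}^2=1$ and index tending to zero.
Extend the fields by constants.
Along a subsequence the geodesics and the $T_j$ converge, and $W_j\to W$ uniformly and weakly in $H^1$.
Then $\int\ip{RW}W=1\ge\int\norm{W'}^2$, which contradicts positivity.
\end{proof}

\subsection{Proof of Proposition \ref{prop:upper}}\label{app:upper}
\begin{proof}
Let $X$ be supported in the closed ball $B$ with centre $o$ and radius $r$, and let $\mu$ be a mean.
Then $\F_X(\mu)\le\F_X(o)\le r^2$, so $d(\mu,o)\le2r$.
Equality would force $X$ to equal the midpoint of $o$ and $\mu$ almost surely, and $\mu$ would not be a mean.
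Thus $d(\mu,o)<\conv(g)$.

Suppose that $\mu\notin B$.
Along the minimising geodesic from $\mu$ to any $x\in B$, the function $d^2(o,\cdot)$ is convex and ends below its initial value.
Hence $\ip{\log_\mu x}{\log_\mu o}>0$.
This contradicts $E\log_\mu X=0$, which holds because $3r<\inj(g)$.
So $\mu\in B$.

The function $\F_X$ is convex on $B$, whose diameter is at most $\conv(g)$.
By Markov's inequality, $d(\mu,X)\le3r/2$ with probability at least $5/9$.
By compactness, the Hessian of $d^2(\cdot,x)$ is uniformly positive definite at distances at most $7r/4$.
So $\nabla^2\F_X\ge c_2g$ at the points of $B$ within $r/4$ of $\mu$, with $c_2=c_2(g,r)>0$.
Integrating along the geodesic from $\mu$ to $q\in B$ gives
\[
\norm{\nabla\F_X(q)}\ge c_2\min\{d(q,\mu),r/4\}\ge c_2\,d(q,\mu)/8 .
\]
This proves both uniqueness statements.
Applied to the empirical distribution, with sample mean $\widehat\mu_N$, at the point $q=\mu$, it yields
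\[
E\,d(\widehat\mu_N,\mu)\le\frac{16}{c_2}\,E\Big\|\frac1N\sum_{i=1}^N\log_\mu X_i\Big\|\le CN^{-1/2}.
\]
The same holds for $Y$.
The midpoint map is Lipschitz on $B\times B$, uniformly in $o$, so the sample midpoint satisfies $E\,d(\widehat m_N,m)\le CN^{-1/2}$.

With $(X',Y')$ an independent copy of $(X,Y)$,
\[
\Rcov_q(X,Y)=\tfrac12E\ip{\log_qX-\log_qX'}{\log_qY-\log_qY'} .
\]
This is Lipschitz in $q\in B$, uniformly over $o$ and over all distributions on $B\times B$, including empirical ones.
At the fixed point $m$, the sample covariance of bounded vectors has expected error $O(N^{-1/2})$.
Hence the sample covariance at $\widehat m_N$ estimates $\Rcov_m(X,Y)$ with expected error $O(N^{-1/2})$, and likewise for $(X,X)$ and $(Y,Y)$.

Since $\exp_m$ is uniformly Lipschitz on the ball of radius $2r$,
\[
v\le E\,d^2\big(X,\exp_m(E\log_mX)\big)\le C\Rcov_m(X,X),
\]
and similarly for $Y$.
When both estimated variances are at least half their population values, the error in the correlation is bounded by a constant times the sum of the three covariance errors.
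The complementary event has probability $O(N^{-1/2})$ by Markov's inequality, and on it the error is at most $2$.
\end{proof}

\end{document}
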